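\documentclass[11pt]{article}
\usepackage{geometry}
\usepackage{amsthm,amsmath,amsfonts}
\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{claim}[thm]{Claim}
\theoremstyle{definition}
\newtheorem{defn}[thm]{Definition}
\numberwithin{equation}{section}
\newcommand{\eps}{\varepsilon}
\newcommand{\R}{\mathbb R}
\newcommand{\FF}{\mathbb F}
\newcommand{\cL}{\mathcal L}
\newcommand{\Id}{\operatorname{Id}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\rank}{\operatorname{rank}}
\newcommand{\diag}{\operatorname{diag}}

\title{Almost Orthogonal Computation of $\eps$-Copies of the Fourier Transform:\\
An $\Omega(n\log n)$ Bound in the Symmetric Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Ailon and Yehuda proved that, for a symmetric Fourier matrix $F$, computing
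$\Id+\eps F$ in place with condition number $1+O(\eps)$ takes
$\Omega(n\log n/\log\eps^{-1})$ steps. We raise the bound to $\Omega(n\log n)$,
uniformly in $\eps$. This is optimal for the Walsh-Hadamard transform. More
generally, let $F$ be orthogonal with polynomially small entries. If $F$ is
almost symmetric, then condition number $1+\eta$, where $\eps\le\eta=O(1)$,
forces $\Omega(\sqrt{\eps/\eta}\;n\log n)$ steps. Without symmetry we obtain
$\Omega(\sqrt\eps\,n\log n)$ for every bounded condition number, extending a
recent bound for algorithms that use rotations only. We also give algorithms
showing that, for Walsh-Hadamard, the bound $\Omega(n\log n)$ fails as soon as
$\eta/\eps\to\infty$, and that it fails for the skew-symmetric variant as
$\eps\to0$. The Ailon--Yehuda conjecture for the skew-symmetric case remains open.
\end{abstract}

\section{Introduction}

Few linear maps are applied as often as the Fourier transform. We have two
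instances in mind. One is the normalized Discrete Fourier Transform (DFT),
viewed as a real orthogonal matrix of twice its complex order. The other is the
Walsh-Hadamard matrix $H_n$, for $n$ a power of two, whose entries
$n^{-1/2}(-1)^{\langle x,y\rangle}$ are indexed by bit vectors $x,y$. Both can be
applied in $O(n\log n)$ operations by the recursion of Cooley and Tukey \cite{CT}.

Matching lower bounds hold in restricted models. Morgenstern \cite{Mor} proved
one for the unnormalized transform and bounded coefficients. For the normalized
transform, Ailon proved $\Omega(n\log n)$ for unitary gates \cite{A13}, and
$\Omega(\kappa^{-1}n\log n)$ for computations of condition number $\kappa$
\cite{A16}. Some restriction is necessary. OpenAI found a power saving in the
logarithm for unrestricted linear circuits \cite{OAI}, and the complexity in that
model is now known to be $\Theta(n\sqrt{\log n})$. The lower bound is due to
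OpenAI and the matching upper bound to Alman; see the accounts in \cite{A26,Ye}.

Ailon and Yehuda \cite{AY} asked how much of the cost $n\log n$ survives in a
well conditioned computation when the transform appears only with a small
coefficient $\eps$. This is the subject of the present paper.

\subsection{Computational Model and Earlier Bounds}

We use the in-place model of \cite{AY}. An algorithm with $m$ steps computing $M$
is a sequence $\Id=M^{(0)},\dots,M^{(m)}=M$ of real $n\times n$ matrices. A step
either applies a planar \emph{rotation} to two rows, or multiplies one row by a
nonzero number (a \emph{constant gate}). The algorithm is \emph{$\kappa$-well
conditioned} if, for every $M^{(t)}$, the ratio of the extreme singular values is
at most $\kappa$. The \emph{orthogonal model} allows rotations only.

We write $\|\cdot\|$ and $\|\cdot\|_F$ for the spectral and Frobenius norms,
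$\langle A,B\rangle=\tr A^TB$, and $A\circ B$ for the entrywise product.
Logarithms are binary, and $L(x)=x\log|x|$ with $L(0)=0$. The entropy of an
orthogonal matrix is $\Phi(F)=-\sum_{i,j}L(F_{i,j}^2)$. It is \emph{high} if it is
$\Omega(n\log n)$.

For $(1+O(\eps))$-well conditioned algorithms computing $\Id+\eps F$, with $F$ of
high entropy, the paper \cite{AY} proves $\Omega(\eps n\log n)$ in general. Its
main theorem is the bound
\begin{equation}\label{eq:AY}
\Omega\!\left(\frac{n\log n}{\log\eps^{-1}}\right)
\end{equation}
for symmetric $F$, and it conjectures (\ref{eq:AY}) without symmetry. The standard
test case \cite{A19} is the skew-symmetric matrix
\begin{equation}\label{eq:G}
G=\begin{pmatrix}0&H_{n/2}\\-H_{n/2}&0\end{pmatrix},\qquad
X_\alpha=(\cos\alpha)\Id+(\sin\alpha)G .
\end{equation}
Note that $X_\alpha=(\Id+\eps G)/\sqrt{1+\eps^2}$ for $\eps=\tan\alpha$. The closest
recent work is \cite{A26}, which shows that $X_\alpha$ requires
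$\Omega(\sqrt\eps\,n\log n)$ steps in the orthogonal model. Its proof follows the
eigenvalues of a unitary deformation of the algorithm.

\subsection{Our Contribution}

Throughout, $0<\eps\le1/2$ and $\eta>0$ may depend on $n$ in any way. We first
observe that the potential function of \cite{AY} gives more than (\ref{eq:AY}).

\begin{claim}\label{theclaim}
Let $F$ be symmetric and orthogonal. A $(1+\eta)$-well conditioned algorithm
computing $\Id+\eps F$ uses at least
$\frac{\eps}{8\eta(1+\eta)}(\Phi(F)-n)$ rotations. This is $\Omega(n\log n)$ if $F$
has high entropy and $\eta=O(\eps)$.
\end{claim}

Our main theorem uses a different method. For matrices with small entries it
improves the dependence on $\eps/\eta$ quadratically.

\begin{defn}
Fix constants $\beta,\tau>0$. An orthogonal matrix $F$ of order $n$ is \emph{flat}
if $|F_{i,j}|\le n^{-\beta}$ for all $i,j$. It is \emph{almost symmetric} if
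$\|(F+F^T)/2\|_F^2\ge\tau n$.
\end{defn}

Both $H_n$ and the DFT are flat and almost symmetric, and $G$ is flat for $n\ge4$.

\begin{thm}\label{mainthm}
Let $F$ be a flat orthogonal matrix, and let $\eta\le\eta_0$ for a constant
$\eta_0$. Suppose that a $(1+\eta)$-well conditioned algorithm computes a positive
multiple of $\Id+\eps F$ in $m$ steps.
\begin{enumerate}
\item[(a)] If $F$ is almost symmetric, then
$m=\Omega\big(\sqrt{\min\{1,\eps/\eta\}}\;n\log n\big)$.
\item[(b)] With no symmetry assumption, $m=\Omega(\sqrt\eps\;n\log n)$.
\end{enumerate}
The implied constants depend only on $\beta,\tau,\eta_0$.
\end{thm}

Part (a) gives $\Omega(n\log n)$ at condition number $1+O(\eps)$, and still gives
(\ref{eq:AY}) at condition number $1+O(\eps\log^2\eps^{-1})$. Part (b) extends the
order of the bound in \cite{A26} to all bounded condition numbers and all flat $F$.

In the other direction we prove the following. The exponent $\gamma$ is very
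small, and we have not tried to optimize it.

\begin{thm}\label{upperthm}
There is an absolute constant $\gamma>0$ such that the following holds for all
powers of two $n\ge2$, with $\Lambda(x)=\min\{\log x,\log n\}^\gamma$.
\begin{enumerate}
\item[(a)] The matrix $(\Id+\eps G)/\sqrt{1+\eps^2}$ is a product of
$O\big(n\log n/\Lambda(1/\eps)\big)$ rotations.
\item[(b)] If $12\eps\le\eta\le1$, then $\Id+\eps H_n$ has a $(1+\eta)$-well
conditioned algorithm with $O\big(n\log n/\Lambda(\eta/\eps)\big)$ steps.
\end{enumerate}
\end{thm}

The condition number of $\Id+\eps H_n$ is $\frac{1+\eps}{1-\eps}$, and an algorithm
with $O(n\log n)$ steps attains it (Appendix~\ref{app:easy}). Hence
Theorems~\ref{mainthm}(a) and~\ref{upperthm}(b) locate the threshold.

\begin{cor}\label{cor}
Let $\eps=\eps(n)$ and $\eta=\eta(n)$ satisfy
$\frac{1+\eps}{1-\eps}\le1+\eta\le2$. The least number of steps of a
$(1+\eta)$-well conditioned algorithm for $\Id+\eps H_n$ is $\Theta(n\log n)$ if
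and only if $\eta=O(\eps)$.
\end{cor}

\subsection{Why These Bounds Matter}

\subsubsection*{Reason 1: What a small $\eps$ can buy}
The bound (\ref{eq:AY}) leaves room for an unbounded speedup as $\eps\to0$, and it
is only linear when $\eps$ is polynomially small. Corollary~\ref{cor} says that a
small $\eps$ alone saves at most a constant factor. A larger saving becomes
possible exactly when the algorithm may stray much farther from orthogonality
than its target does.

\subsubsection*{Reason 2: The role of symmetry}
In \cite{AY} the symmetry assumption looked like a defect of the proof. Our
results show that the two cases really differ. At condition number $1+O(\eps)$,
with $\eps\to0$ and $n\to\infty$, the matrix $\Id+\eps H_n$ costs
$\Theta(n\log n)$. The matrix $\Id+\eps G$ costs $o(n\log n)$, by
Theorem~\ref{upperthm}(a) followed by $n$ constant gates.

\subsection{Proof of Claim~\ref{theclaim}}

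The potential of \cite{AY} can be written as
\[
\hat\Phi(M)=-\sum_{i,j}L\big(p(M)_{i,j}\big),\qquad
p(M)=M\circ(M^{-T}F)-(MF)\circ M^{-T}.
\]
We have $p(\Id)=0$, and scaling rows of $M$ does not change $p(M)$. In particular,
constant gates do not change the potential.

If $M$ has condition number at most $1+\eta$, scale it so that its singular values
lie in $[1,1+\eta]$. Then $\Delta=M^{-T}-M$ has norm at most $2\eta$, and
$p(M)=M\circ(\Delta F)-(MF)\circ\Delta$. By Cauchy--Schwarz, every row of $p(M)$ has
$\ell_1$ norm at most $4\eta(1+\eta)$.

We use the following inequality, familiar from \cite{KP}:
\begin{equation}\label{eq:KP}
|L(x)+L(y)-L(x+y)|\le|x|+|y| .
\end{equation}
To check it, note that two of the numbers $x,y,-x-y$, say $u$ and $v$, have the
same sign. The left side is $|u|+|v|$ times a binary entropy, and
$|u|+|v|\le|x|+|y|$.

A rotation of rows $i,i'$ acts in the same way on $M$ and on $M^{-T}$. It therefore
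preserves $p(M)_{i,j}+p(M)_{i',j}$ for every $j$. Applying (\ref{eq:KP}) before and
after the rotation, we see that $\hat\Phi$ changes by at most $16\eta(1+\eta)$.

Finally, $F^2=\Id$ gives $p(\Id+\eps F)=\lambda(F\circ F-\Id)$ with
$\lambda=2\eps/(1-\eps^2)$. These entries sum to zero, so the terms with
$\log\lambda$ cancel, and
\[
\hat\Phi(\Id+\eps F)
=\lambda\Big(\Phi(F)+\sum_i\big(L(F_{i,i}^2)+L(1-F_{i,i}^2)\big)\Big)
\ge\lambda(\Phi(F)-n).
\]
The claim follows. \qed

\subsection{Proof of Theorem~\ref{mainthm}}

We reduce both parts to one statement about small submatrices. A
\emph{$K$-bounded circuit} on $D$ coordinates is a sequence
$\Id=N^{(0)},\dots,N^{(m)}$ of $D\times D$ matrices with two properties. First,
$\|N^{(t)}\|\le K$ and $\|(N^{(t)})^{-1}\|\le K$ for all $t$. Second, each gate
$N^{(t)}(N^{(t-1)})^{-1}$ agrees with the identity outside a principal submatrix,
indexed by a set $I_t$ of at most four coordinates.

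\begin{prop}\label{core}
For all $K\ge1$ and $0<\delta\le1$ there is $c>0$ with the following property. Let
$B$ be an $n\times n$ submatrix of the last matrix of a $K$-bounded circuit with $m$
gates on $D$ coordinates. Suppose that $Y$ is an $n\times n$ matrix, and that
$a,\mu>0$ satisfy
\[
\|B\|\le a\le\delta/10,\qquad\|Y\|\le1,\qquad\max_{i,j}|Y_{i,j}|\le\mu,\qquad
\langle Y,B\rangle\ge\delta an .
\]
Then $D+4m\ge c\sqrt a\;n\log(1/\mu)$.
\end{prop}

\subsubsection*{The theorem follows from the proposition}

Let $M=\Id+\eps F$, $s=\|M\|\in[1-\eps,1+\eps]$ and $\bar M=M/s$. Every row of $M$
has a nonzero off-diagonal entry, so $m\ge n/2$. We may thus assume that $n$ is
large.

A bound on the condition number does not control the scale of $M^{(t)}$, so we
first normalize it. Put $\kappa=1+\eta$. Split the algorithm into phases of
$\lceil n/2\rceil-1$ steps, the last possibly shorter. After each phase, use $n$
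constant gates to rescale the current matrix to norm $1$. During a phase some row
is untouched, and its norm lies in $[\kappa^{-1},1]$. So the singular values stay
in $[\kappa^{-2},\kappa]$, and the rescaling factor lies in $[\kappa^{-1},\kappa]$.
We obtain an algorithm for $\bar M$ with at most $5m+n=O(m)$ steps, in which all
singular values lie in $[\kappa^{-3},\kappa^3]$. From now on $M^{(t)}$ refers to
this algorithm.

For $S=\left(\begin{smallmatrix}\Id&0\\\lambda\Id&\Id\end{smallmatrix}\right)$ we
have the usual identity
\begin{equation}\label{eq:double}
S\begin{pmatrix}A&0\\0&A'\end{pmatrix}S^{-1}
=\begin{pmatrix}A&0\\\lambda(A-A')&A'\end{pmatrix}.
\end{equation}

For (b), take $\lambda=1/10$. On $2n$ coordinates, apply $S^{-1}$, run the algorithm
on the first half, divide the second half by $s$, and apply $S$. This is an
$O(1)$-bounded circuit with $O(m)$ gates. Its lower left block is $aF$, where
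$a=\eps/(10s)\le1/10$. Apply the proposition with $Y=F$, $\delta=1$ and
$\mu=n^{-\beta}$.

For (a), take $\lambda=\tau/(360\max\{\eps,\eta\})$, and let $N^{(t)}$ be the matrix
(\ref{eq:double}) with $A=M^{(t)}$ and $A'=(M^{(t)})^{-T}$. A step on rows $i,j$
becomes a gate on the coordinates $i,j,n+i,n+j$. Both $\|A-A'\|$ and
$\|A^{-1}-A'^{-1}\|$ are at most $\kappa^3-\kappa^{-3}=O(\eta)$. Hence the circuit is
$O(1)$-bounded, although $\lambda$ may be huge. Its final lower left block is
$B=\lambda(\bar M-\bar M^{-T})$. The singular values of $\bar M$ lie in
$[\frac{1-\eps}{1+\eps},1]$, so
\[
\|B\|\le\frac{4\lambda\eps}{1-\eps^2}\le a:=6\lambda\eps
=\frac\tau{60}\min\{1,\eps/\eta\}.
\]
Let $Y=(F+F^T)/2$. In spectral norm,
$\bar M-\bar M^{-T}=(s^{-1}-s)\Id+2\eps Y+O(\eps^2)$. Since $|s^{-1}-s|\le3\eps$ and
$|\tr Y|\le n^{1-\beta}$,
\[
\langle Y,B\rangle\ge\lambda\eps n\big(2\tau-3n^{-\beta}-O(\eps)\big)\ge\frac\tau6\,an,
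\]
provided that $\eps$ is below a constant depending on $\tau$. In that case the
proposition with $\delta=\tau/6$ proves (a). For larger $\eps$, part (b) already
gives $\Omega(n\log n)$.

\subsubsection*{Proof of Proposition~\ref{core}}

The idea is to pair a forward signal from input $j$ with a backward signal from
column $j$ of $Y$, and to measure their flux through a shell at distance about
$r\approx\log(1/\mu)$ from $j$. The total flux is proportional to $a$. We choose
the signals so that \emph{both} are small on the shell, and this produces the
square root.

Implied constants depend on $K$ and $\delta$. We may assume
$\mu\le\min\{2^{-20},\delta^2/16\}$, since otherwise $D\ge n$ suffices. Put
\[
q_0=D+4m,\qquad\ell=\left\lceil\frac{100K^4q_0}{\delta^2n}\right\rceil,\qquad
r=\left\lfloor\frac{\log(1/\mu)}{20}\right\rfloor\ge1 .
\]
As $\ell=O(q_0/n)$, it is enough to prove that $\ell=\Omega(\sqrt a\,r)$.

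\paragraph{Step 1: A sparse linear system.}
Prepend $\ell$ one-coordinate identity gates on each coordinate that indexes a
column of $B$. Append $\ell$ such gates on each coordinate that indexes a row of
$B$. The \emph{wires} of the padded circuit are the pairs $(0,i)$ for $i\in[D]$ and
$(t,i)$ for $i\in I_t$. The first $\ell$ wires on the coordinate of column $j$ form
\emph{input pipe} $j$, which starts at a wire $\mathrm{in}_j$. The last $\ell$ wires
on the coordinate of row $i$ form \emph{output pipe} $i$, which ends at a wire
$\mathrm{out}_i$. At most $q_0$ wires lie outside the pipes, so there are
$q\le3\ell n$ wires in all.

Let $\mathcal A$ be the $q\times q$ matrix whose row $(t,i)$ expresses output $i$ of
gate $t$ in terms of the wires entering that gate. Its rows $(0,i)$ are zero. Put
$\cL=\Id-\mathcal A$. Each wire enters at most one gate. So $\mathcal A$ has at most
four nonzero entries in each row and column, and $\|\mathcal A\|\le K^2$.

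Call two wires adjacent if a nonzero entry of $\mathcal A$ joins them. This graph
has degree at most $8$. Let $\rho_j(w)$ be the distance from $w$ to input pipe $j$.
Only the last wire of that pipe has a neighbor outside it. Hence
\begin{equation}\label{eq:ball}
\text{at most $9^{6r}\le1/\mu$ wires outside input pipe $j$ have $\rho_j\le6r$.}
\end{equation}

\paragraph{Step 2: $\cL$ has few small singular values.}
Solving $\cL x=e_{(t',j)}$ means running the circuit from time $t'$, starting with
the state $e_j$. Therefore
\[
(\cL^{-1})_{(t,i),(t',j)}=
\begin{cases}\big(N^{(t)}(N^{(t')})^{-1}\big)_{i,j}&t\ge t',\\0&t<t'.\end{cases}
\]
Order the wires by time. Let row $(t,i)$ of $U$ be row $i$ of $N^{(t)}$, and let row
$(t,i)$ of $V$ be row $i$ of $(N^{(t)})^{-T}$. Then $\cL^{-1}$ is the lower
triangular part of $UV^T$, diagonal included. (Distinct wires with equal times
give zero entries in both matrices.) Also $\|U\|_F^2,\|V\|_F^2\le K^2q$.

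By the weak type inequality for triangular truncation (Lemma~\ref{weak} in
Appendix~\ref{app:weak}), at most $7K^2q/\lambda$ singular values of $\cL^{-1}$
exceed $\lambda$, for every $\lambda>0$. Thus
\begin{equation}\label{eq:density}
\text{the $k$'th smallest singular value of $\cL$ is at least $k/(7K^2q)$.}
\end{equation}

\paragraph{Step 3: Two almost local projections.}
Let $E_{\rm in}$ and $E_{\rm out}$ be the $q\times n$ matrices with columns
$e_{\mathrm{in}_j}$ and $e_{\mathrm{out}_i}$. Define
\[
X=\cL^{-1}E_{\rm in},\qquad X'=\cL^{-T}E_{\rm out},\qquad\text{so that}\qquad
E_{\rm out}^TX=B,\qquad E_{\rm in}^TX'=B^T .
\]
Let $P,P'$ be the orthogonal projections onto the ranges of $X,X'$. We claim that
there are matrices $P_r,P_r'$ of norm at most $1$, with zero entries between wires
at distance more than $2r$, such that
\begin{equation}\label{eq:local}
\|P-P_r\|_F^2=O(q/r),\qquad\|P'-P'_r\|_F^2=O(q/r).
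\end{equation}

Delete the rows $\mathrm{in}_1,\dots,\mathrm{in}_n$ of $\cL$ to obtain $\cL_1$. Its
kernel is the range of $X$. Since $\cL_1\cL_1^T$ is a principal submatrix of
$\cL\cL^T$, the nonzero singular values of $\cL_1$ satisfy (\ref{eq:density}) by
interlacing. They are at most $K_1=1+K^2$. Let $g$ be the polynomial of degree $r$
defined by
\[
g(K_1^2\sin^2u)=\frac{\sin((2r+1)u)}{(2r+1)\sin u}.
\]
Then $g(0)=1$, and $|g(\theta^2)|\le\min\{1,K_1/(r\theta)\}$ for $0<\theta\le K_1$.
The matrix $P_r=g(\cL_1^T\cL_1)$ has the required norm and support. With
$b=7K^2K_1q/r$,
\[
\|P-P_r\|_F^2\le\sum_{k\ge1}\min\{1,b^2/k^2\}\le2b .
\]
For $P'$, argue in the same way with $\cL^T$ and the rows $\mathrm{out}_i$.

\paragraph{Step 4: The signals.}
On input pipe $j$ every row of $X$ equals $e_j^T$. On output pipe $i$ every row of
$X$ equals row $i$ of $B$. Likewise, the rows of $X'$ equal $e_i^T$ on output pipe
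$i$, and row $j$ of $B^T$ on input pipe $j$. All other rows of $X$ and $X'$ have norm
at most $K^2$. Hence $X^TX/\ell-\Id$ and $X'^TX'/\ell-\Id$ are positive
semidefinite, with trace at most $a^2n+K^4q_0/\ell\le\delta^2n/50$. So the matrices
$Z=\ell(X^TX)^{-1}$ and $Z'=\ell(X'^TX')^{-1}$ have norm at most $1$, and
\begin{equation}\label{eq:Z}
\|\Id-Z\|_F\le\delta\sqrt n/7,\qquad\|\Id-Z'\|_F\le\delta\sqrt n/7 .
\end{equation}

Let $u_j$ and $u_i'$ be the indicator vectors of input pipe $j$ and output pipe $i$,
scaled to unit length. Put $f_j=\sum_iY_{i,j}u_i'$. The signals are
\[
x_j=Pu_j=\ell^{-1/2}XZe_j,\qquad y_j=P'f_j=\ell^{-1/2}X'Z'Ye_j .
\]
Let $\varphi_j(w)$ equal $1$ for $\rho_j(w)\le3r$, equal $0$ for $\rho_j(w)\ge4r$, and
be linear in $\rho_j(w)$ in between. We regard $\varphi_j$ as a diagonal matrix. As
is customary in localization estimates, we measure the flux by a commutator:
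\[
\Sigma=\sum_{j=1}^ny_j^T(\varphi_j\cL-\cL\varphi_j)x_j .
\]

\paragraph{Step 5: The flux is small.}
The matrix $\varphi_j\cL-\cL\varphi_j$ has at most four nonzero entries in each row
and column, each of magnitude at most $K^2/r$. So its norm is at most $4K^2/r$. Its
nonzero rows and columns lie in the shell $S_j=\{w:3r\le\rho_j(w)\le4r\}$.

The vector $P_ru_j$ vanishes on $S_j$, so $\|x_j|_{S_j}\|\le\|(P-P_r)u_j\|$. The
restriction of $P_r'f_j$ to $S_j$ depends only on the entries of $f_j$ with
$\rho_j\le6r$. By (\ref{eq:ball}), their squares sum to at most $\mu$. So
$\|y_j|_{S_j}\|\le\|(P'-P_r')f_j\|+\sqrt\mu$.

The matrices with columns $u_j$ and $f_j$ have norm at most $1$. Cauchy--Schwarz,
(\ref{eq:local}) and $\mu n\le q/r$ now give
\begin{equation}\label{eq:fluxup}
|\Sigma|\le\frac{4K^2}r\,\|P-P_r\|_F\big(\|P'-P_r'\|_F+\sqrt{\mu n}\big)
=O(q/r^2)=O(\ell n/r^2).
\end{equation}

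\paragraph{Step 6: The flux is large.}
Define $\Psi^{\rm in}_{i,j}=\varphi_j(\mathrm{in}_i)$ and
$\Psi^{\rm out}_{i,j}=\varphi_j(\mathrm{out}_i)$. From $\cL X=E_{\rm in}$ and
$\cL^TX'=E_{\rm out}$ we get
\[
\ell\,\Sigma=\langle B^TZ'Y,\;\Psi^{\rm in}\circ Z\rangle
-\langle BZ,\;\Psi^{\rm out}\circ(Z'Y)\rangle .
\]
The entries of $\Psi^{\rm in}$ and $\Psi^{\rm out}$ lie in $[0,1]$, and the diagonal
entries of $\Psi^{\rm in}$ equal $1$. The matrices $B^TZ'Y$, $YB^T$ and $BZ$ have
Frobenius norm at most $a\sqrt n$. Using (\ref{eq:Z}) twice, the first inner
product is at least
\[
\tr(B^TZ'Y)-\tfrac17\delta an\ \ge\ \langle Y,B\rangle-\tfrac27\delta an
\ \ge\ \tfrac57\delta an .
\]
By (\ref{eq:ball}), $\|\Psi^{\rm out}\circ Y\|_F\le\sqrt{\mu n}\le\delta\sqrt n/4$. So
the second inner product is at most $(\frac14+\frac17)\delta an$. Consequently
$\Sigma\ge\delta an/(4\ell)$.

Comparing with (\ref{eq:fluxup}) gives $\ell^2=\Omega(ar^2)$. This proves
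Proposition~\ref{core}, and with it Theorem~\ref{mainthm}. \qed

\section{The Skew-Symmetric Case: A Speedup and an Open Problem}

We now prove Theorem~\ref{upperthm}. The saving comes from a finite network
adapted from OpenAI's Fourier algorithm \cite{OAI}. The system of triples, the low
rank correction and the three shears are ideas of that work. What we add is the
conversion into an exact, in-place orthogonal algorithm for a small angle.

\subsection{A Network That Saves Calls}

For $A\in\FF_2^{s\times s}$ define the orthogonal matrix
\[
C_A=H_{4^s}\,\diag\big((-1)^{\xi^TA\zeta}\big)_{\xi,\zeta\in\FF_2^s}\,H_{4^s},
\]
and write $C_s$ for $C_{\Id_s}$. We need three facts. First, $C_AC_{A'}=C_{A+A'}$.
Second, for invertible $g,g'$, the matrix $C_{gAg'}$ is conjugate to $C_A$ by a
permutation that depends only on $g,g'$. This is because $H_{4^s}$ conjugates an
invertible linear substitution of the indices into another one. Third, the entry
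of $C_s$ at $((x,y),(x',y'))$ is $2^{-s}(-1)^{\langle x+x',y+y'\rangle}$. So $C_s$
equals $H_{4^s}$ up to signs of rows and columns and a permutation of columns.

Let $d=46$, $W=2^{20}$ and $s=df$. A \emph{lane} is a vector in $\R^{4^s}$. For
$A\in\FF_2^{d\times d}$ write $[A]=C_{A\otimes\Id_f}$. A \emph{call} applies $[A]$,
with $\rank A=1$, to one lane. Up to permutations, a call is a direct sum of
$4^{(d-1)f}$ copies of $C_f$. Any $[A]$ can be applied with $\rank A$ calls.

\begin{lem}\label{network}
The map $\Id_W\otimes C_{df}$ is computed by a straight-line program with
$Wd-304$ calls and $O(1)$ other operations. Each of these either permutes the
coordinates of a lane, or forms a linear combination of lanes with coefficients
independent of $f$.
\end{lem}

\begin{proof}
Fix $16$ of the $d$ indices, including index $1$, and let $J$ be the diagonal
projection onto them. For each of the $560$ triples $S$ of these indices, let
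$P_S=\mathbf 1_S\mathbf 1_S^T$. Over $\FF_2$ this is an idempotent of rank $1$, and
$\rank(J+P_S)=15$. Write $S\sim T$ if $|S\cap T|$ is even. In that case
$P_SP_T=P_TP_S=0$, so $\rank(J+P_S+P_T)=14$. The real matrix
$\Gamma_{T,S}=(|S\cap T|-1)/2$ has rank at most $17$ and unit diagonal. Its other
entries vanish unless $S\sim T$.

Given lanes $x_S$, $y_S$, and $z_{ST}$ for $S\sim T$, compute
\begin{align*}
x'_S&=[J+P_S]x_S,&
c_T&=\textstyle\sum_S\Gamma_{T,S}[J]x'_S,\\
w_{ST}&=[J+P_S+P_T]\big([P_S]z_{ST}+x_S\big),&
z'_{ST}&=[P_T]w_{ST}-x'_S,
\end{align*}
and then
\[
y'_T=[J+P_T]\Big(y_T+c_T+\sum_{S\sim T}\Gamma_{T,S}z_{ST}\Big)
-\sum_{S\sim T}\Gamma_{T,S}w_{ST}.
\]
This takes $15$ calls for each $x$ or $y$ lane, and $16$ for each $z$ lane. By
factoring $\Gamma$, all the $c_T$ together take $17\cdot16$ calls. We have
\[
w_{ST}=[J+P_T]z_{ST}+[J+P_S+P_T]x_S,\qquad c_T=\sum_S\Gamma_{T,S}[P_S]x_S .
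\]
Substituting gives $z'_{ST}=[J]z_{ST}$ and $y_T'=[J+P_T](y_T+[P_T]x_T)$.

Let $e=e_1e_1^T$. Each $P_S$ is similar to $e$ by a change of basis on the $16$
chosen indices. After permuting the coordinates of $x_S,y_S$ before and after the
computation, every pair therefore undergoes the same map
\[
(x,y)\mapsto[J+e]\,(x,\;y+[e]x).
\]
Exchanging roles and changing signs, we can instead apply
$(x,y)\mapsto[J+e](x-[e]y,\,y)$.

Run three such stages, of the first, second and first kind, each with its own $z$
lanes. Use three index sets that pairwise meet only in index $1$; they cover all
$46$ indices. The three shears compose to $(x,y)\mapsto(-[e]y,[e]x)$. So each pair
ends as $(-C_sy,C_sx)$, after $45=d-1$ calls per lane. Undo the exchange and the
sign, and finish each $z$ lane with $d-16$ more calls.

There are at most $2\cdot560+3\cdot560^2<W$ input lanes so far. Add lanes to reach
$W$, and treat each of them with $d$ calls. The total number of calls is
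$Wd-2\cdot560+3\cdot17\cdot16=Wd-304$.
\end{proof}

\subsection{Proof of Theorem~\ref{upperthm}}

A \emph{$(g,a)$-encoding} of a matrix $\Xi$ is a product of at most $g$ rotations, on
any number of coordinates, that contains $a\Xi$ as a submatrix. Rows and columns
may be taken in any order. This is the block encoding of quantum computing. We
use the following rules.
\begin{itemize}
\item Encodings can be multiplied: identify the outputs of one with the inputs of
the next, and keep all other coordinates distinct. Sizes add and amplitudes
multiply.
\item Encodings of equal amplitude can be summed directly, and permutations are
free.
\item One rotation with a new coordinate multiplies a row by any number in
$[-1,1]$.
\item A fixed matrix $A$, suitably scaled, is a submatrix of a special orthogonal
matrix. So $A\otimes\Id_N$ has an $(O(N),\Omega(1))$-encoding.
\end{itemize}

\begin{lem}\label{encode}
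There are absolute constants $\theta\in(1/d,1)$ and $C\ge d$ such that the following
holds. If $s=d^jf$ for integers $j\ge0$ and $f\ge1$, and $0<a\le2^{-C^j}$, then
$\Id_W\otimes H_{4^s}$ has an $(O(\theta^js4^s),a)$-encoding.
\end{lem}

\begin{proof}
It suffices to encode $\Id_W\otimes C_s$. Let $E=Wd-304$ and $\theta=E/(Wd)$. At level
$j$ we build an encoding of size $g_jW4^s$ and amplitude $a_j$. The fast
Walsh-Hadamard transform gives $g_0=O(f)$ and $a_0=1$.

To pass to the next level, use Lemma~\ref{network}. The number of copies in a call
is divisible by $W$, so the previous encoding applies to them in groups of $W$.
During each call, multiply the $O(1)$ other stored lanes by $a_{j-1}$. This gives
\[
g_j\le(E/W)g_{j-1}+O(1),\qquad\log a_j^{-1}\le E\log a_{j-1}^{-1}+O(1).
\]
Since $E/W=\theta d>1$, we get $g_j=O((\theta d)^jf)=O(\theta^js)$. Also
$a_j\ge2^{-C^j}$ for a large enough $C$. Lowering the amplitude to $a$ costs
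$O(4^s)$ more rotations.
\end{proof}

The next lemma removes the need for clean extra memory. It uses an invariant
subspace, as in oblivious amplitude amplification \cite{BCCKS}.

\begin{lem}\label{exact}
Let $\Xi$ be a symmetric orthogonal matrix of even order $b$, and let
$0<\alpha\le\pi/4$. Suppose that $\Xi$ has a $(g,a)$-encoding with
$a=\frac12\sin(\alpha/2)$. Then, on any array of at least $2g+3b$ coordinates,
$O(g+b)$ rotations suffice to apply
\[
\begin{pmatrix}(\cos\alpha)\Id&(\sin\alpha)\Xi\\
-(\sin\alpha)\Xi&(\cos\alpha)\Id\end{pmatrix}
\]
to $2b$ prescribed coordinates, and the identity to all others.
\end{lem}

\begin{proof}
The encoding $R$ needs at most $2g+2b$ coordinates. Place its outputs on the first
$b$ prescribed coordinates, and keep it disjoint from the other $b$. Let
$E_1,E_2,E_0$ be the inclusions of $\R^b$ onto the first group, the second group,
and the inputs of $R$. Put $\hat x=E_2$, $\hat y=E_1\Xi$ and $a'=\sqrt{1-a^2}$. Then
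\[
RE_0=a\hat y+a'\hat z,
\]
where $\hat x,\hat y,\hat z$ are isometries with pairwise orthogonal ranges. Each
operation below acts on the sum of these ranges as a $3\times3$ matrix tensored
with $\Id_b$, and fixes the orthogonal complement. So we treat
$\hat x,\hat y,\hat z$ as an orthonormal basis of $\R^3$.

The reflections $N_x$ and $N_y$, which negate $\hat x$ and $\hat y$, cost $b/2$
rotations each. Let $v_\pm=\pm a\hat y+a'\hat z$. Any rotation of the plane
$(\hat x,v_+)$ costs at most $2g+b$ steps: conjugate by $R$ the $b$ rotations that
pair $E_2$ with $E_0$. Conjugating further by $N_y$ gives any rotation of the plane
$(\hat x,v_-)$.

First rotate $\hat x$ to $v_+$. Write $v_+=(1-2a^2)v_-+2aa'w$, where
$w=a'\hat y+a\hat z$ is orthogonal to $\hat x$ and $v_-$. Next rotate the plane
$(\hat x,v_-)$ so as to send $(1-2a^2)v_-$ to $\sqrt{1-4a^2}\,\hat x-2a^2v_-$, which
has the same length. The composition $Q$ satisfies
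\[
Q\hat x=\sqrt{1-4a^2}\,\hat x+2a\hat y
=\cos(\alpha/2)\,\hat x+\sin(\alpha/2)\,\hat y .
\]
Hence the product of reflections $(QN_xQ^T)N_x$ rotates the plane $(\hat x,\hat y)$
by $\alpha$ and fixes $\hat z$. This is the required map.
\end{proof}

\paragraph{Part (a).}
Let $\tan\alpha=\eps$ and $k=\log n$. We may assume that $k$ is large. Choose the
largest $j\ge0$ with $C^j\le\min\{\log\eps^{-1},\sqrt k\}$. Let $s$ be the largest
multiple of $d^j$ with $2s\le k-\sqrt k$. Then $\sqrt k\le k-2s\le3\sqrt k$.

Write $H_{n/2}=H'\otimes H_{4^s}$. Conjugating by $H'\otimes\Id$ on the first half of
the array costs $O(n\sqrt k)$ rotations; the sign changes come in pairs, and each
pair is a rotation. It turns $X_\alpha$ into a direct sum of $n/(2b)$ matrices of
the form in Lemma~\ref{exact}, with $\Xi=\Id_W\otimes H_{4^s}$ and $b=W4^s$.

We have $\frac12\sin(\alpha/2)\le\eps\le2^{-C^j}$, so Lemma~\ref{encode} supplies an
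encoding of size $g=O(\theta^js4^s)$. The array is large enough, because
$2g+3b=O(k4^s)$ while $n\ge2^{\sqrt k}4^s$. Process the summands one after another.
The total number of rotations is
\[
O(n\sqrt k+\theta^jnk)=O(\theta^jnk),
\]
since $\theta^j\ge C^{-j}\ge k^{-1/2}$. By maximality,
$C^{j+1}>\min\{\log\eps^{-1},k\}^{1/2}$. This proves (a) with
$\gamma=\log\theta^{-1}/(2\log C)<1/2$.

\paragraph{Part (b).}
Put $t=\eta/6$ and $H=H_{n/2}$. Then
\[
X_\alpha^T\begin{pmatrix}(1+t)\Id&0\\0&(1-t)\Id\end{pmatrix}X_\alpha
=\begin{pmatrix}(1+t\cos2\alpha)\Id&(t\sin2\alpha)H\\
(t\sin2\alpha)H&(1-t\cos2\alpha)\Id\end{pmatrix}.
\]
Multiply on both sides by the diagonal matrix with entries
$(1\pm t\cos2\alpha)^{-1/2}$ on the two halves. The diagonal blocks become $\Id$, and
the coefficient of $H$ becomes $t\sin2\alpha/\sqrt{1-t^2\cos^22\alpha}$. By
continuity it equals $\eps$ for some $\alpha\in(0,\pi/4)$. For this angle,
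$\tan\alpha\le\sin2\alpha\le6\eps/\eta\le1/2$.

We have obtained
$\Id+\eps\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)\otimes H$. Any two
reflections of the plane are conjugate by a rotation, so conjugation by $n/2$
rotations turns this matrix into $\Id+\eps H_n$. Only the three diagonal stages
affect the condition number, which never exceeds
$(\frac{1+t}{1-t})^2\le1+6t=1+\eta$. The algorithm consists of two uses of part (a)
and $O(n)$ further steps. Since $\log(\eta/(6\eps))=\Omega(\log(\eta/\eps))$, this
proves (b). \qed

\subsection{What Remains Open}

We have not proved the conjecture of \cite{AY}. For fixed small $\eps$ and large
$n$, the cost of $\Id+\eps G$ at condition number $1+O(\eps)$ lies between
$\Omega(\sqrt\eps\,n\log n)$ and $O(n\log n/\log^\gamma\eps^{-1})$. So some loss of
logarithmic type in $\eps$ is unavoidable, and the question is whether a loss
polynomial in $\eps$ occurs. The symmetric case has the same gap in terms of
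$\eps/\eta$. By the reduction in part (b), lowering the exponent $1/2$ in
Theorem~\ref{mainthm}(a) would also lower it for $X_\alpha$ in the orthogonal model.

\appendix

\section{$\Id+\eps H_n$ Can Be Computed in $n\log n+n$ Steps With the Least Possible
Condition Number}\label{app:easy}

Write $H_2=R^T\diag(1,-1)R$ with $R$ a planar rotation. Then
$\Id+\eps H_n=Q^T(\Id+\eps\Delta)Q$, where $Q=R^{\otimes\log n}$ and $\Delta$ is
diagonal with entries $\pm1$. Each of $Q$ and $Q^T$ takes $\frac n2\log n$ rotations,
and the middle factor takes $n$ constant gates. All singular values stay in
$[1-\eps,1+\eps]$.

\section{A Triangular Truncation Has Few Large Singular Values}\label{app:weak}

The following is a form of a classical inequality of Matsaev and of Gohberg and
Kre\u{\i}n; see \cite{GK}. We include a proof.

\begin{lem}\label{weak}
Let $U,V$ be real $q\times D$ matrices, and let $T$ be the lower triangular part of
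$UV^T$, diagonal included. For every $\lambda>0$, at most
$\frac7{2\lambda}(\|U\|_F^2+\|V\|_F^2)$ singular values of $T$ exceed $\lambda$.
\end{lem}

\begin{proof}
Let $\Gamma$ be the Gram matrix of the rows $V_1,U_1,V_2,U_2,\dots,V_q,U_q$, in this
order. Put $\omega=\tr\Gamma=\|U\|_F^2+\|V\|_F^2$. Let $A$ be the skew-symmetric
matrix that agrees with $\Gamma$ below the diagonal.

For $t\ge0$ the matrix $\lambda\Id+t\Gamma+A$ has a positive definite symmetric part.
So its determinant is positive, and its inverse also has a positive definite
symmetric part. Therefore
\[
\frac d{dt}\ln\det(\lambda\Id+t\Gamma+A)
=\tr\big((\lambda\Id+t\Gamma+A)^{-1}\Gamma\big)\ge0 .
\]
The matrix $\Gamma+A$ is triangular. Comparing $t=0$ with $t=1$, and writing
$\sigma_i(A)$ for the singular values of $A$,
\[
\prod_i\big(1+\sigma_i(A)^2/\lambda^2\big)^{1/2}=\det(\Id+A/\lambda)
\le\prod_i(1+\Gamma_{i,i}/\lambda)\le e^{\omega/\lambda}.
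\]
Hence at most $2\omega/(\lambda\ln2)\le3\omega/\lambda$ singular values of $A$ exceed
$\lambda$. The same holds for its submatrix with rows $U_i$ and columns $V_j$, which
is $2T-UV^T$.

The singular values of $UV^T$ sum to at most $\|U\|_F\|V\|_F\le\omega/2$, so at most
$\omega/(2\lambda)$ of them exceed $\lambda$. Since $T$ is the average of $2T-UV^T$
and $UV^T$, Weyl's inequality completes the proof.
\end{proof}

\end{document}
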